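\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\def\one{\mathbf{1}}
\def\bS{\mathbf{S}}
\def\cY{\mathcal{Y}}
\def\cT{\mathcal{T}}
\def\hx{\widehat{x}}
\def\ha{\widehat{a}}
\def\sT{\mathsf{T}}
\def\normal{\mathsf{N}}
\def\Ber{\mathsf{Ber}}
\def\Mmmse{\textsf{M-mmse}}
\def\Vmmse{\textsf{V-mmse}}
\def\Smmse{\textsf{S-mmse}}
\newcommand\norm[1]{\lVert#1\rVert}

\title{Tracking a Sparse Principal Component Has No Hard Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse Principal Component Analysis (PCA), message passing attains the minimum mean squared error when its state evolution has a single fixed point. For very sparse signals there are several, and there is a range of signal-to-noise ratios in which no efficient algorithm is believed to be optimal. We prove that this hard phase disappears when a moving component is tracked. The coordinates of the signal evolve as independent copies of a stationary finite-state Markov chain, and are observed through a spiked Wigner, spiked tensor or spiked Wishart model. We give a recursive filter whose cost is linear in the size of the data. Started from the initial state, it comes arbitrarily close to the exact Bayes filter, for every chain, at every signal-to-noise ratio, and for a time exponential in the dimension. We also obtain a single-letter formula for the steady-state error. In the Wigner and tensor models this is the optimal error whether or not the initial state is known. The main step is a uniqueness theorem for state evolution, which follows from invariance under time shifts.
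\end{abstract}

\section{Introduction}
Consider a principal component that changes while it is being observed. Let $S$ be a stationary, irreducible, continuous-time Markov chain on a finite set. Let $X(t)=f(S(t))$ for a nonconstant $f$ with values in $[-1,1]$, and put $\rho=\E\{X(t)^2\}$. The signal $x(t)\in\mathbb{R}^n$ has coordinates $x_i(t)=f(S_i(t))$, where $\bS=(S_1,\dots,S_n)$ consists of independent copies of $S$. Our running example is the \emph{sparse chain}, in which $X$ is redrawn from $\Ber(\eps)$ at the points of a Poisson process of rate one.

Fix $\lambda>0$ and an integer $p\ge2$. For every $p$-subset $\beta$ of $[n]$ we observe
\begin{align}
 \d Y_\beta(t)=\sqrt{\frac{\lambda\,(p-1)!}{n^{p-1}}}\;x_\beta(t)\,\d t+\d W_\beta(t),
 \qquad x_\beta=\prod_{i\in\beta}x_i,\quad t\ge0, \label{eq:wig}
\end{align}
where the $W_\beta$ are independent Brownian motions. For $p=2$ this is a dynamic \emph{spiked Wigner} model, and for $p\ge3$ a dynamic spiked tensor model. In the dynamic \emph{spiked Wishart} model we instead receive, at the times $t_j=j/(\alpha n)$, $j\geq 1$, the samples
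\begin{align}
 y_j=\sqrt{\lambda/n}\;u_j\,x(t_j)+Z_j,\qquad u_j\sim\normal(0,1),\quad Z_j\sim\normal(0,I_n). \label{eq:wish}
\end{align}
Here $\alpha>0$, and the variables $u_j,Z_j$ are independent of each other. In both models the noise is independent of $\bS$.

The task is \emph{filtering}: to estimate $x(t)$ from the data $\cY_t$ received up to time $t$. We call $\bS(0)$ the \emph{seed}. When it is known, the minimum mean squared errors (MMSE) for the vector and for the matrix or tensor are
\begin{align*}
 \Vmmse(t,n)&=\E\big\{(x_1(t)-\E\{x_1(t)\,|\,\bS(0),\cY_t\})^2\big\},\\
 \Mmmse(t,n)&=\E\big\{(x_\beta(t)-\E\{x_\beta(t)\,|\,\bS(0),\cY_t\})^2\big\}.
\end{align*}
We write $\Mmmse^\circ(t,n)$ for the second quantity when the seed is not given. The exact filter propagates a distribution on exponentially many states. We compare it with the scalar problem
\begin{align}
 \d\zeta(t)=\sqrt{\gamma}\,X(t)\,\d t+\d B(t), \label{eq:scalar}
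\end{align}
where $B$ is an independent Brownian motion. This problem is solved by Wonham's filter \cite{wonham}. Denote its steady-state mean squared error by $\Smmse(\gamma)$. For the Wigner model our results read as follows.

\begin{theorem}\label{thm:intro}
Let $p=2$. For every chain and every $\lambda>0$,
\begin{align*}
 \lim_{n\to\infty}\lim_{t\to\infty}\Mmmse^\circ(t,n)
 =\lim_{n\to\infty}\lim_{t\to\infty}\Mmmse(t,n)
 =\min_{0\le q\le\rho}\big\{(\rho-q)^2+2q\,\Smmse(\lambda q)\big\}.
\end{align*}
For every $\delta>0$ there are $c>0$ and a causal algorithm, with $O(n^2)$ memory and $O(n^2)$ operations per unit time, which is given the seed and, for large $n$, has mean squared error per entry at most $\Mmmse(t,n)+\delta$ at all times $t\le e^{cn}$.
\end{theorem}

\begin{remark}
The statistical value of the seed is short-lived: it lowers the optimal error at time $t$ by $O(1/t)$, uniformly in $n$. Its value for message passing persists. For the sparse chain with $\eps^{-1}\log(1/\eps)\ll\lambda\ll\eps^{-2}$, the optimal filter is almost exact, whereas state evolution without the seed stays almost uninformative forever (Proposition~\ref{prop:cold}).
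\end{remark}

\begin{remark}
The seed may be wrong in a small constant fraction of its coordinates. For the sparse chain, such a seed can be obtained by thresholding the row sums of one static observation of $x(0)x(0)^\sT$ at a large constant signal-to-noise ratio (SNR).
\end{remark}

\subsection*{Background and Motivation}
Deshpande and Montanari \cite{dm} studied the static versions of \eqref{eq:wig}, with $p=2$, and of \eqref{eq:wish}. They showed that approximate message passing (AMP) attains the MMSE if a scalar fixed point equation has a unique solution at every SNR. For the $\Ber(\eps)$ prior they found numerically that this holds for $\eps$ above roughly $0.05$.

Later work indicates that the restriction is intrinsic. The static MMSE is now known for general priors \cite{barbier,lm}, and for small $\eps$ AMP misses it on an interval of SNRs, the \emph{hard phase} \cite{lkz}. Polynomial estimators do no better than AMP, whether their degree is constant \cite{mw} or growing \cite{li,fjsw}. For centered tensors, efficient estimation is believed to be impossible at every constant $\lambda$ \cite{rm,lmlkz}.

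One may ask where this difficulty lies. Is it hard to process the data optimally, or only to find a place to start? A static model cannot separate the two, since the correct starting point is already the answer. A moving signal does separate them, since the starting point is soon forgotten. Our answer is that, in these models, the whole difficulty lies in starting. We make no claim about the static hard phase itself.

The question also matters for nonlinear filtering. Standard particle filters can need exponentially many particles in high dimension \cite{bbl}, and the dimension-free guarantees for local particle filters assume weak, local interactions \cite{rvh}. Here all coordinates interact through the data, and the SNR is arbitrary.

\subsection*{Other related work}
The closest earlier idea is threshold saturation by spatial coupling \cite{kru,djm}. There a code or measurement matrix is \emph{designed} as a chain of blocks with a seed at its end, and message passing reaches the optimal threshold of the uncoupled system. In \cite{barbier} this serves as a proof device for rank-one estimation. Uniqueness of coupled profiles is studied in \cite{emru}, and decoding in a moving window in \cite{isuw}. In our models nothing is designed, because the memory of the signal supplies the coupling. We prove optimality for the given model at every time, including at the present instant, where the coupling is one-sided.

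Message passing for moving signals was proposed in \cite{zs} for compressed sensing and in \cite{gzcmp} for networks. Streaming inference of a fixed signal is analyzed in \cite{mktz}. For finitely many snapshots, variational formulas for the mutual information follow from \cite{reeves,cmx}. These works do not show that an efficient filter attains the MMSE, and we do not use their results.

Three tools are borrowed. Our converse is an area argument, as in \cite{dm} and earlier in \cite{mmu}. Uniqueness is proved by the sliding method of Berestycki and Nirenberg \cite{bn}. The algorithm gains independence by withholding groups of coordinates, a device used for instance in \cite{hwx}.

\subsection*{Organization}
Section~\ref{sec:alg} describes the filter and its state evolution, and states the results in full. Section~\ref{sec:proof} contains the proofs.

\section{Algorithm and main results}\label{sec:alg}
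We begin with model \eqref{eq:wig}. The changes needed for \eqref{eq:wish} are in Section~\ref{sec:wishart}.

\subsection{Message passing in a moving window}
The filter keeps estimates of the recent trajectory. It contracts the data against them, which gives each coordinate a scalar observation of its own path, and then denoises each path separately. Two features keep errors from accumulating. An estimate is never contracted against entries on which it depends. Also, the SNR of the scalar observations is measured from the data in every round.

The parameters are a length $L$, a step $h$ with $L/h$ an integer, a threshold $\eta$, and an integer $R$. None depends on $n$. Put $K=2L/h$, and call $B_b=[bh,(b+1)h)$ \emph{block} $b$. Split $[n]$ into groups $G_1,\dots,G_R$ whose sizes differ by at most one, and set $\<u,v\>_g=|G_g|^{-1}\sum_{i\in G_g}u_iv_i$. The entry $Y_\beta$ \emph{carries the label} $g$ if $\beta$ meets $G_g$.

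A \emph{schedule} is a sequence $A=(A_1,\dots,A_K)$ of subsets of $[R]$ of size at most two. It lists the labels that will be read in the next $K$ rounds. Write $\bar A=\bigcup_jA_j$ and $A_0A=(A_0,A_1,\dots,A_{K-1})$. Round $k$ takes place at time $kh$. For each schedule $A$ and each $b\ge0$ with $k-K<b\le k$, it produces an estimate $v^k_b[A]\in[-1,1]^n$ of $x(bh)$. This vector is zero on the groups with labels in $\bar A$.

\begin{algorithm}[H]
\caption{Windowed message passing filter}\label{alg}
Set $v^0_0[A]=x(0)$ on the groups with labels outside $\bar A$. In round $k\ge1$, for each schedule $A$ and each $g\notin\bar A$:
\begin{enumerate}
\item \emph{Contract.} For each $b\ge0$ with $k-K\le b<k$, let $v=v_b^{k-1}[\{g\}A]$. If $\norm{v}^2<3\eta n$, skip block $b$. Otherwise put
\[
 z_{b,i}=\Big(\sum_{\beta'}v_{\beta'}^2\Big)^{-1/2}\sum_{\beta'}v_{\beta'}\int_{B_b}\d Y_{\beta'\cup\{i\}},\qquad i\in G_g,
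\]
where $\beta'$ ranges over the $(p-1)$-subsets of $[n]\setminus G_g$.
\item \emph{Calibrate.} Put $\ha_b=\big[(\<z_b,z_b\>_g-h)_+/(\rho h^2)\big]^{1/2}$, and $\ha_b=0$ for skipped blocks.
\item \emph{Denoise.} For $i\in G_g$ and $b>k-K/2$, let $v^k_{b,i}[A]$ be the posterior mean of $X(bh)$ in the hidden Markov model $z_{b',i}\sim\normal(h\ha_{b'}X(b'h),h)$. The chain starts from $S_i(0)$ if $k\le K$, and is stationary otherwise.
\item \emph{Copy.} For $i\in G_g$ and $b\le k-K/2$, put $v^k_{b,i}[A]=v^{k-1}_{b,i}[\emptyset A]$.
\end{enumerate}
For $t\in B_k$, output $\hx(t)=v^k_k[\emptyset,\dots,\emptyset]$, and estimate $x_\beta(t)$ by $\hx_\beta(t)$.
\end{algorithm}

Step 3 is the forward--backward algorithm. The filter uses $O(n^p)$ memory and $O(n^p)$ real operations per unit time. The implied constants are large, and we have not tried to reduce them.

\subsection{State evolution}
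Let the SNR in \eqref{eq:scalar} be a bounded function $\gamma(t)\ge0$ with bounded support in $[a,\infty)$. For $s\ge a$ define
\begin{align*}
 F_a[\gamma](s)=\E\big\{\E\{X(s)\,|\,S(a),\zeta\}^2\big\},\qquad
 F^\circ[\gamma](s)=\E\big\{\E\{X(s)\,|\,\zeta\}^2\big\}.
\end{align*}
Suppose $\<v,x\>/n\approx\norm{v}^2/n\approx q$. Then Step 1 produces a scalar observation with SNR $\Gamma(q)=\lambda q^{p-1}$. This leads to the fixed point equation
\begin{align}
 q(s)=F_0\big[(\Gamma(q)+r)\one_{[0,T]}\big](s),\qquad 0\le s\le T. \label{eq:fp}
\end{align}
Here $r\ge0$ is the SNR of an auxiliary observation that is needed only in the proofs.

\begin{theorem}\label{thm:unique}
Let $\Gamma:[0,\rho]\to[0,\infty)$ be continuous and nondecreasing. For every chain and all $T,r\ge0$, Eq.~\eqref{eq:fp} has exactly one solution $q_{T,r}:[0,T]\to[0,\rho]$. This solution is nonincreasing in $s$.
\end{theorem}

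Thus the analogue of the hypothesis of \cite{dm} always holds. We set
\begin{align*}
 \kappa(T)=q_{T,0}(T),\qquad \Psi(q)=\frac12\int_0^q\Gamma(z)\,\d z .
\end{align*}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Consider model \eqref{eq:wig} with any chain, any $p\ge2$ and any $\lambda>0$. Let $\Gamma(q)=\lambda q^{p-1}$.
\begin{enumerate}
\item[(a)] The function $\kappa$ is continuous and nonincreasing, and its limit is determined by
\begin{align}
 \Psi(\kappa(\infty))=\max_{0\le q\le\rho}\Big\{\Psi(q)+\frac{\Gamma(q)}2\big[\rho-q-\Smmse(\Gamma(q))\big]\Big\}. \label{eq:steady}
\end{align}
\item[(b)] For every $t$, $\Vmmse(t,n)\to\rho-\kappa(t)$ as $n\to\infty$.
\item[(c)] For every $\delta>0$ there are parameters for Algorithm~\ref{alg} and $c>0$ such that, for large $n$ and all $t\le e^{cn}$,
\begin{align*}
 \frac1n\E\big\{\norm{\hx(t)-x(t)}^2\big\}\le\Vmmse(t,n)+\delta .
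\end{align*}
This remains true if at most $cn$ coordinates of the algorithm's seed are altered, independently of the observation noise.
\item[(d)] Statement (c) also holds for the mean squared error of the entries $\hx_\beta(t)$, averaged over $\beta$, with $\Mmmse$ in place of $\Vmmse$. Uniformly in $t>0$, as $n\to\infty$,
\begin{align*}
 \Mmmse(t,n)\to\rho^p-\kappa(t)^p,\qquad
 0\le\Mmmse^\circ(t,n)-\Mmmse(t,n)\le\frac{(2p+o(1))H(S(0))}{\lambda t},
\end{align*}
where $H$ is the Shannon entropy.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro} is the case $p=2$, in which $\Psi(q)=\lambda q^2/4$.

\begin{remark}
Suppose $\E X=0$, and put $\lambda_1=\inf_{\gamma>0}\gamma/(\rho-\Smmse(\gamma))^{p-1}<\infty$. The maximum in \eqref{eq:steady} may be taken over all $q\ge0$, because $\Psi$ is convex and the information rate $\gamma\,\Smmse(\gamma)/2$ is nondecreasing. Hence
\[
 \kappa(\infty)>0\quad\Longleftrightarrow\quad\lambda>(1-1/p)^{p-1}\lambda_1 .
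\]
In particular, centered tensors can be tracked efficiently down to their information-theoretic threshold, which is a constant. For comparison, message passing that never revisits a block would lead to the equation $q=\rho-\Smmse(\lambda q^{p-1})$, which has no positive solution for $\lambda<\lambda_1$. For matrices the two thresholds differ by a factor of exactly two, whatever the chain.
\end{remark}

The next statement shows that motion alone, without a seed, does not remove the bad fixed point.

\begin{proposition}\label{prop:cold}
Take $p=2$ and the sparse chain with $\eps\le1/9$. If $\lambda\ge D\eps^{-1}\log(1/\eps)$ with $D>0$, the limit in Theorem~\ref{thm:intro} is at most $(64/D+2\eps)\eps^2$. If $\lambda\le1/(8\eps^2)$, then for every $T$ the iterates of $q\mapsto F^\circ[\lambda q\one_{[0,T]}]$ started from zero never exceed $2\eps^2$. They therefore correspond to an error of at least $\eps^2-4\eps^4$.
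\end{proposition}

\subsection{The spiked Wishart model}\label{sec:wishart}
Give sample $j$ the label $g'\in[R]$ with $g'\equiv j\pmod R$. The entry $y_{ji}$ carries this label and the label of the group containing $i$. Only Step 1 of Algorithm~\ref{alg} changes.

For each $g'\notin\bar A$, let $v=v_b^{k-1}[\{g,g'\}A]$. If $\norm{v}^2\ge3\eta n$, form the vector $(\<y_j,v\>)_j$ over the samples of label $g'$ in block $b$, and scale it to unit length. Concatenate these vectors and scale the result to a unit vector $\omega$. Put $z_{b,i}=\sqrt h\sum_j\omega_jy_{ji}$ for $i\in G_g$. If no $g'$ qualifies, skip the block. The cost is $O(n^2)$ per unit time.

\begin{theorem}\label{thm:wishart}
Statements (a), (b) and (c) of Theorem~\ref{thm:main} hold in model \eqref{eq:wish}, for every chain and all $\alpha,\lambda>0$, with $\Gamma(q)=\alpha\lambda^2q/(1+\lambda q)$.
\end{theorem}

\section{Proofs of the main results}\label{sec:proof}
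Theorems~\ref{thm:main} and~\ref{thm:wishart} rest on two propositions. The first computes an area under the error curves predicted by \eqref{eq:fp}. The second shows that the algorithm attains these errors.

Except in Theorem~\ref{thm:unique}, $\Gamma$ is Lipschitz and strictly increasing with $\Gamma(0)=0$, as it is in both models. Positive constants $c,C$ may change from line to line. In the scalar problem put $\iota[\gamma]=I(S;\zeta\,|\,S(0))$, and abbreviate $\iota_T(r)=\iota[r\one_{[0,T]}]$. Finally, let
\begin{align*}
 \mathcal A_T=\int_0^T\big[\Psi(\rho)-\Psi(\kappa(t))\big]\d t .
\end{align*}

\begin{proposition}\label{prop:se}
\begin{enumerate}
\item[(i)] For $d\ge0$, $0<q_{T+d,r}(s+d)\le q_{T,r}(s)$. The solution is Lipschitz in $s$, with a constant depending only on the chain. It is jointly continuous in $(T,r,s)$ and in $\theta>0$, when $\Gamma$ is replaced by $\theta\Gamma$.
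\item[(ii)] As $\bar r\to\infty$,
\begin{align}
 \mathcal A_T+\frac12\int_0^{\bar r}\!\!\int_0^T\big[\rho-q_{T,r}(s)\big]\d s\,\d r-\iota_T(\bar r)\to0. \label{eq:area}
\end{align}
\item[(iii)] Formula \eqref{eq:steady} holds.
\end{enumerate}
\end{proposition}

The \emph{side channel} of SNR $r$ is $\d\xi_i=\sqrt r\,x_i\,\d t+\d\widetilde W_i$, $i\le n$, with new independent Brownian motions. Call $v\in[-1,1]^n$ an \emph{$(\ell,\delta)$-estimate} of $x$ if, for some $Q\in[0,\rho]$ with $Q\ge\ell-\delta$,
\begin{align*}
 |\<v,x\>/n-Q|\le\delta,\qquad |\norm{v}^2/n-Q|\le\delta,\qquad |\norm{x}^2/n-\rho|\le\delta .
\end{align*}
In that case $\norm{v-x}^2/n\le\rho-\ell+5\delta$. Likewise, the average of $(v_\beta-x_\beta)^2$ over $\beta$ is at most $\rho^p-\ell^p+O(\delta+1/n)$.

\begin{proposition}\label{prop:alg}
Fix $\delta>0$, in either model. Each of the following holds with probability at least $1-e^{-cn}$, for some $c>0$ and all large $n$.
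\begin{enumerate}
\item[(i)] For given $T$ and $r$, an estimator based on the seed, $\cY_T$ and the side channel on $[0,T]$ yields a $(q_{T,r}(s),\delta)$-estimate of $x(s)$ for all $s\le T$.
\item[(ii)] For suitable parameters, $\hx(t)$ is a $(\kappa(t),\delta)$-estimate of $x(t)$ for all $t\le e^{cn}$. Up to $cn$ errors in the seed are allowed.
\end{enumerate}
\end{proposition}

We use two classical identities. Let $\d\zeta=\sqrt r\,U\d t+\d B$ on $[0,T]$, where $U$ is a bounded vector process, and let $V$ be side information, with $B$ independent of $(U,V)$. Then
\begin{align}
 I(U;\zeta|V)&=\frac r2\int_0^T\E\big\{\norm{U(t)-\E\{U(t)|V,\zeta_{[0,t]}\}}^2\big\}\d t, \label{eq:duncan}\\
 \frac{\d}{\d r}I(U;\zeta|V)&=\frac12\int_0^T\E\big\{\norm{U(t)-\E\{U(t)|V,\zeta_{[0,T]}\}}^2\big\}\d t. \label{eq:immse}
\end{align}
The first is Duncan's theorem \cite{duncan}, and the second is the I-MMSE relation \cite{gsv}.

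\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:wishart}]
Part (a) is contained in Proposition~\ref{prop:se}. Fix $T>0$ and let $J_n=I(\bS;\cY_T|\bS(0))/n$. Let $m_n(s,r)$ be the MMSE of $x_1(s)$ given the seed, $\cY_T$ and the side channel on $[0,T]$.

\emph{Upper bounds.} Proposition~\ref{prop:alg} implies
\begin{align}
 \limsup_n m_n(s,r)\le\rho-q_{T,r}(s),\qquad \limsup_nJ_n\le\mathcal A_T. \label{eq:upper}
\end{align}
The first bound is immediate. For the second, in model \eqref{eq:wig}, Eq.~\eqref{eq:duncan} and Proposition~\ref{prop:alg}(ii) give
\begin{align}
 J_n=\frac{\lambda+o(1)}{2p}\int_0^T\Mmmse(t,n)\,\d t,\qquad \limsup_n\Mmmse(t,n)\le\rho^p-\kappa(t)^p, \label{eq:dun2}
\end{align}
and $\Psi(q)=\lambda q^p/(2p)$.

In model \eqref{eq:wish}, use the chain rule over samples. Write $x=x(t_j)$, and let $v=\hx(t_j)$, which depends only on the seed and earlier samples. The $j$th term is at most the expected relative entropy of $\normal(0,I+\lambda xx^\sT/n)$ with respect to $\normal(0,I+\lambda vv^\sT/n)$. That relative entropy is
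\begin{align*}
 \frac12\Big[\frac{\lambda\norm{x}^2}n-\frac{\lambda\norm{v}^2/n+\lambda^2\<v,x\>^2/n^2}{1+\lambda\norm{v}^2/n}
 +\log\frac{1+\lambda\norm{v}^2/n}{1+\lambda\norm{x}^2/n}\Big].
\end{align*}
It is uniformly bounded. Here $\Psi(q)=\frac\alpha2[\lambda q-\log(1+\lambda q)]$, so for an $(\ell,\delta)$-estimate it is at most $[\Psi(\rho)-\Psi(\ell)]/\alpha+O(\delta)$. Summing over $j\le\alpha nT$ proves \eqref{eq:upper}.

\emph{The area argument.} The data together with the side channel are at least as informative as the side channel alone. By the chain rule and \eqref{eq:immse},
\begin{align*}
 J_n+\frac12\int_0^{\bar r}\!\!\int_0^Tm_n(s,r)\,\d s\,\d r=\frac1nI(\bS;\cY_T,\xi\,|\,\bS(0))\ge\iota_T(\bar r),
\end{align*}
where $\xi$ has SNR $\bar r$. Apply \eqref{eq:upper} to the part of the integral with $r\ge1$. Let $n\to\infty$ and then $\bar r\to\infty$. By \eqref{eq:area},
\begin{align*}
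 \liminf_n\Big\{J_n-\mathcal A_T+\frac12\int_0^1\!\!\int_0^T\big[m_n(s,r)-\rho+q_{T,r}(s)\big]\d s\,\d r\Big\}\ge0 .
\end{align*}
By \eqref{eq:upper} and bounded convergence, the positive parts of $J_n-\mathcal A_T$ and of the integrand tend to zero. Hence
\begin{align}
 J_n\to\mathcal A_T,\qquad m_n(s,r)\to\rho-q_{T,r}(s)\quad\text{in }L^1([0,T]\times[0,1]). \label{eq:tight}
\end{align}

\emph{Parts (b) and (c).} Since $\E|X(s)-X(s')|\le C|s-s'|$, we have $\Vmmse(T,n)=m_n(T,0)\ge m_n(s,r)-C(T-s)$. Average this over $[T-d,T]\times[0,d]$, use \eqref{eq:tight}, and let $d\to0$. Together with \eqref{eq:upper}, this proves (b).

For $t\ge T$, revealing $\bS(t-T)$ shows that $\Vmmse(t,n)\ge\Vmmse(T,n)-C/n$. The term $C/n$ is needed only in model \eqref{eq:wish}, where we round $t-T$ up to a sampling time. As $\kappa$ is continuous on $[0,\infty]$, finitely many values of $T$ suffice to give $\Vmmse(t,n)\ge\rho-\kappa(t)-\delta$ for all $t$ and all large $n$. Proposition~\ref{prop:alg}(ii) now yields (c).

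\emph{Part (d).} Revealing an intermediate state shows that $\Mmmse(t,n)$ is nondecreasing in $t$. Discarding early data shows that $\Mmmse^\circ(t,n)$ is nonincreasing. By \eqref{eq:dun2} and \eqref{eq:tight}, $\Mmmse(\cdot,n)\to\rho^p-\kappa^p$ in $L^1[0,T]$ for every $T$. The functions are monotone and the limit is continuous, so the convergence is locally uniform. By \eqref{eq:duncan},
\begin{align*}
 \frac{\lambda+o(1)}{2p}\int_0^t\big[\Mmmse^\circ(s,n)-\Mmmse(s,n)\big]\d s=\frac1nI(\bS(0);\cY_t)\le H(S(0)),
\end{align*}
where the $o(1)$ does not depend on $t$. The integrand is nonnegative and nonincreasing, which gives the stated bound on the difference. For $t\ge T$, both errors lie between $\Mmmse(T,n)$ and $\Mmmse^\circ(T,n)$. So the convergence is uniform on $[0,\infty)$, and Proposition~\ref{prop:alg}(ii) gives the claim about $\hx_\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
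We first collect some facts about the scalar problem. Below, $F$ stands for either $F_a$ or $F^\circ$.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] $F[\gamma]$ is nondecreasing in $\gamma$. If $a\le a'\le s$ and $\gamma'=\gamma\one_{[a',\infty)}$, then
$F^\circ[\gamma'](s)\le F_a[\gamma](s)\le F_{a'}[\gamma'](s)$.
\item[(b)] Replacing $X(t)$ in \eqref{eq:scalar} by $X(h\lfloor t/h\rfloor)$ changes $F[\gamma](s)$ by at most $C\sqrt{h\norm{\gamma}_1}$.
\item[(c)] $|F[\gamma](s)-F[\gamma'](s')|\le C|s-s'|+\norm{\gamma-\gamma'}_1$.
\item[(d)] $\iota[\gamma']\le\iota[\gamma]+\frac12\int(\rho-F_0[\gamma])(\gamma'-\gamma)\,\d t$.
\item[(e)] $F_a[\gamma](s)-F^\circ[\gamma](s)\le Ce^{-c(s-a)}$, where $c,C$ depend only on the chain and on an upper bound for $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from data processing and the Markov property. In (b), the relative entropy between the two joint laws of $(S,\zeta)$ is at most $Ch\norm{\gamma}_1$. Pinsker's inequality then applies, since $\rho-F$ is a Bayes risk for a bounded loss.

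The dependence on $s$ in (c) follows from $\E|X(s)-X(s')|\le C|s-s'|$. For the rest, consider the sampled signal of (b). It is a finite vector $(X_b)$ observed with SNRs $\gamma_b=\int_{B_b}\gamma$, and we may add $X(s)$ as a coordinate with SNR zero. For such a channel, the derivative of the mutual information in $\gamma_b$ is half the MMSE of $X_b$. The derivative of the MMSE of $X_{b'}$ is $-\E\{\mathrm{Cov}(X_b,X_{b'}|\text{data})^2\}$ \cite{gsv,pp}. These second derivatives are at most one in absolute value, and they form a negative semidefinite matrix by the Schur product theorem. This gives (c) and (d) for the sampled signal. Let $h\to0$, using (b) and \eqref{eq:duncan}.

Part (e) is a standard stability estimate; cf.\ \cite{az}. With $\zeta$ held fixed, define the transfer matrices
\begin{align*}
 M_{t,t'}(\sigma,\sigma')=\E\Big\{\one_{\{S(t')=\sigma'\}}\exp\Big(\int_t^{t'}\sqrt\gamma X\,\d\zeta-\frac12\int_t^{t'}\gamma X^2\Big)\,\Big|\,S(t)=\sigma\Big\},
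\end{align*}
where the expectation is over an independent copy of the chain. Let $\phi_t=M_{t,t'}\one>0$, for any $t'\ge t$ beyond the support of $\gamma$. Given $\zeta$, the process $S$ is Markov. Its transition probabilities from time $t$ to $t+1$ are proportional to $M_{t,t+1}(\sigma,\sigma')\phi_{t+1}(\sigma')$.

Call a unit interval \emph{quiet} if $\int\sqrt\gamma\,\d B$ oscillates by at most $C_0$ on it. For large $C_0$, disjoint intervals are quiet independently, each with probability at least $1/2$. On a quiet interval, the absolute value of the exponent is at most $C(1+\text{number of jumps})$. So all entries of $M_{t,t+1}$ lie in $[1/C,C]$, and the rows of the transition matrix share a common component of mass $c$. If $[a,s]$ contains $N$ disjoint quiet intervals, then $\E\{X(s)|S(a)=\sigma,\zeta\}$ varies with $\sigma$ by at most $2(1-c)^N$. Squaring and averaging proves (e).
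\end{proof}

Let $\cT q$ denote the right side of \eqref{eq:fp}. By Lemma~\ref{lem:scalar}(a),(c), the map $\cT$ is monotone and continuous under bounded pointwise convergence. Its iterates from the constants $0$ and $\rho$ therefore converge to solutions. Every solution is Lipschitz and equals $\rho$ at $s=0$.

Let $q$ and $q'$ be two solutions, possibly equal. We slide $q'$ to the left and claim that, for every $\tau\in[0,T]$,
\begin{align}
 q'(s+\tau)\le q(s)\qquad\text{for all }s\in[0,T-\tau]. \label{eq:slide}
\end{align}
The case $\tau=0$, with the roles of $q$ and $q'$ also exchanged, gives uniqueness. The case $q'=q$ gives monotonicity.

The set of $\tau$ satisfying \eqref{eq:slide} is closed, and it contains $T$ because $q(0)=\rho$. We show that if it contains some $\tau>0$, then \eqref{eq:slide} is strict for that $\tau$ and every $s$. By uniform continuity the set then contains all slightly smaller $\tau$, and so it is all of $[0,T]$.

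Fix such $\tau$ and $s$. Let $\zeta$ have SNR $\gamma(t)=\Gamma(q'(t+\tau))+r$ on $[-\tau,T-\tau]$. By stationarity,
\begin{align*}
 q'(s+\tau)=\E\big\{\E\{X(s)\,|\,S(-\tau),\zeta\}^2\big\}.
\end{align*}
Now reveal $S(0)$ as well. By the Markov property the right side increases to $F_0[\gamma\one_{[0,T-\tau]}](s)$. By \eqref{eq:slide} and Lemma~\ref{lem:scalar}(a), this is at most $q(s)$.

It remains to see that the increase is strict. It equals the expected conditional variance of $\chi(S(0))$ given $(S(-\tau),\zeta)$, where
\begin{align*}
 \chi(\sigma)=\E\{X(s)\,|\,S(0)=\sigma,\zeta\}=\frac{(M_{0,s}(f\phi_s))(\sigma)}{(M_{0,s}\phi_s)(\sigma)} .
\end{align*}
The conditional law of $S(0)$ has full support, since $\tau>0$, the chain is irreducible and the SNR is finite. So the variance vanishes only if $\chi$ is a constant $\chi_0$, that is, if $M_{0,s}((f-\chi_0)\phi_s)=0$. But $M_{0,t}$ solves the linear stochastic differential equation
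\begin{align*}
 \d M=M\big(\Lambda\,\d t+\sqrt\gamma\,\mathrm{diag}(f)\,\d\zeta\big),\qquad M_{0,0}=I,
\end{align*}
where $\Lambda$ is the generator of $S$. Hence it is almost surely invertible. As $\phi_s>0$, we would get $f\equiv\chi_0$, which is excluded. \qed

Two consequences of uniqueness and monotonicity will be used below. The iterates $\cT^kq$ converge pointwise to $q_{T,r}$ from any starting function with values in $[0,\rho]$. Also, $q\le\cT q$ implies $q\le q_{T,r}$.

\subsection{Proof of Proposition~\ref{prop:se}}
\emph{Part (i).} By Lemma~\ref{lem:scalar}(a) and stationarity, the function $q(s)=q_{T+d,r}(s+d)$ on $[0,T]$ satisfies $q\le\cT q$. Hence $q\le q_{T,r}$. Positivity follows from $q_{T,r}(s)\ge\E\{(e^{s\Lambda}f)(S(0))^2\}>0$. The Lipschitz bound is Lemma~\ref{lem:scalar}(c).

Along a convergent sequence of parameters, the solutions are precompact by the Arzel\`a--Ascoli theorem. By Lemma~\ref{lem:scalar}(c), every limit point solves the limiting equation. Uniqueness then gives continuity.

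\emph{Part (ii).} For measurable $q:[0,T]\to[0,\rho]$, define the potential
\begin{align*}
 \Phi_{T,r}(q)=\iota\big[(\Gamma(q)+r)\one_{[0,T]}\big]+\int_0^TU(q(t))\,\d t,\qquad
 U(z)=\Psi(\rho)-\Psi(z)-\tfrac12\Gamma(z)(\rho-z).
\end{align*}
We claim that $q_{T,r}$ minimizes it. For a number $z'\in[0,\rho]$, convexity of $\Psi$ shows that
\begin{align*}
 \tfrac12(\rho-z')\Gamma(z)+U(z)=\Psi(\rho)-\Psi(z)-\Psi'(z)(z'-z)
\end{align*}
is smallest at $z=z'$, where it equals $\Psi(\rho)-\Psi(z')$. Take $z'=\cT q(t)$ and use Lemma~\ref{lem:scalar}(d). This gives $\Phi_{T,r}(\cT q)\le\Phi_{T,r}(q)$, and iterating proves the claim. Let $\Phi^*_{T,r}$ be the minimum.

By Lemma~\ref{lem:scalar}(d), $r\mapsto\Phi^*_{T,r}$ is concave, with supergradient $\frac12\int_0^T(\rho-q_{T,r})$ at $r$. So the middle term of \eqref{eq:area} equals $\Phi^*_{T,\bar r}-\Phi^*_{T,0}$. Since $U\ge0$ and $U(\rho)=0$,
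\begin{align*}
 0\le\Phi^*_{T,\bar r}-\iota_T(\bar r)\le\iota_T(\bar r+\Gamma(\rho))-\iota_T(\bar r)
 \le\frac{\Gamma(\rho)}2\int_0^T\big(\rho-F_0[\bar r\one_{[0,T]}]\big)\,\d t .
\end{align*}
The right side tends to zero as $\bar r\to\infty$. It remains to show that $\Phi^*_{T,0}=\mathcal A_T$.

By \eqref{eq:duncan},
\begin{align}
 \Phi_{T,0}(q)=\int_0^T\Big\{\tfrac12\Gamma(q(t))\big(\rho-F_0[\Gamma(q)\one_{[0,t]}](t)\big)+U(q(t))\Big\}\d t. \label{eq:causal}
\end{align}
First take $q=q_{T+d,0}$. For $t\in[T,T+d]$, both $q(t)$ and $F_0[\Gamma(q)\one_{[0,t]}](t)$ equal $\kappa(T+d)+O(d)$, by Lemma~\ref{lem:scalar}(c). The integrand there is thus $\Psi(\rho)-\Psi(\kappa(T+d))+O(d)$. Next take $q=q_{T,0}$, extended by the constant $\kappa(T)$. The same holds with $\kappa(T)$ in place of $\kappa(T+d)$. Minimality now gives
\begin{align*}
 \Psi(\rho)-\Psi(\kappa(T+d))-O(d)\le\frac{\Phi^*_{T+d,0}-\Phi^*_{T,0}}d\le\Psi(\rho)-\Psi(\kappa(T))+O(d).
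\end{align*}
Since $\kappa$ is continuous and $\Phi^*_{0,0}=0$, we obtain $\Phi^*_{T,0}=\mathcal A_T$.

\emph{Part (iii).} Let $q$ be nonincreasing, $\gamma=\Gamma(q)$ and $t\ge L\ge1$. By Lemma~\ref{lem:scalar}(a),(e), discarding the seed and the observations before $t-L$ changes $F_0[\gamma\one_{[0,t]}](t)$ by at most $Ce^{-cL}$. The same is true for constant SNR. Comparing the two by Lemma~\ref{lem:scalar}(c) gives
\begin{align*}
 \big|\rho-F_0[\gamma\one_{[0,t]}](t)-\Smmse(\gamma(t))\big|\le Ce^{-cL}+L\big(\gamma(t-L)-\gamma(t)\big).
\end{align*}
The same estimates show that $\Smmse$ is continuous. The last term has integral at most $CL^2$ over $[L,T]$. Put $\varphi(z)=\frac12\Gamma(z)\Smmse(\Gamma(z))+U(z)$. Then \eqref{eq:causal} yields
\begin{align*}
 \Big|\Phi_{T,0}(q)-\int_0^T\varphi(q(t))\,\d t\Big|\le C(L^2+Te^{-cL}).
\end{align*}
This applies both to constants and to the minimizer $q_{T,0}$. Hence $\Phi^*_{T,0}/T\to\min\varphi$. On the other hand, $\Phi^*_{T,0}/T=\mathcal A_T/T\to\Psi(\rho)-\Psi(\kappa(\infty))$. Equating the two limits gives \eqref{eq:steady}. \qed

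\subsection{Proof of Proposition~\ref{prop:alg}}
When $r>0$, we give Step 3 the block increments of the side channel as additional observations, with known amplitude $\sqrt r$. In this subsection $C$ depends only on the model and on $r$, while $c$ may also depend on the parameters of the algorithm. Neither depends on $k$ or $n$.

\begin{lemma}\label{lem:indep}
For $1\le j\le K$, the vectors $v^k_\cdot[A]$ are computed without reading any entry that carries a label of $A_j$ and lies in a block $b\ge k+j-K$.
\end{lemma}

\begin{proof}
We use induction on $k$. Round $0$ reads no data. For $j=K$ the claim holds because no block $b\ge k$ has been read. Let $j<K$. The entries used directly in round $k$ for the schedule $A$ carry no label of $A_j$. The other inputs have the form $v^{k-1}_\cdot[A_0A]$, in which $A_j$ has position $j+1$. The induction hypothesis applies to them, since $(k-1)+(j+1)-K=k+j-K$.
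\end{proof}

Say that round $k$ has \emph{level $\ell$ at $b$} if the following holds. For every $A$ and $g\notin\bar A$ there is $Q\in[\max(\ell,0),\rho]$ such that $v=v_b^k[A]$ satisfies
\begin{align*}
 |\<v,x(bh)\>_g-Q|\le\eta,\qquad|\<v,v\>_g-Q|\le\eta .
\end{align*}
The tolerance $\eta$ is the same in the hypothesis and the conclusion of the next lemma. This is what allows exponentially many rounds.

\begin{lemma}\label{lem:round}
Fix $L\ge1$ and $\eta\in(0,1)$. Let $h$ be small enough and $R\ge4K/\eta$, and allow $cn$ errors in the seed. For large $n$ and each $k\ge1$, the following implication fails with probability at most $e^{-cn}$.

Suppose round $k-1$ has level $\ell_b\ge0$ at each $b\ge0$ with $k-K\le b<k$. Put $\gamma=(\Gamma(\ell_b)-C\eta)_++r$ on each such block $B_b$, and $\gamma=0$ elsewhere. Then round $k$ has level $F[\gamma](bh)-\eta$ at each $b>k-K/2$. Here $F=F_0$ if $k\le K$, and $F=F^\circ$ otherwise.
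\end{lemma}

\begin{proof}
There are boundedly many choices of $A$, $g$ and $b$. So we may fix $A$ and $g$, and discard boundedly many events of probability $e^{-cn}$. By Hoeffding's inequality, we may assume that in each group and each block of the window at most a fraction $Ch$ of the chains jump. We may also assume that the mean of $x_i(bh)^2$ over each group is within $h$ of $\rho$.

\emph{Step 1: the input vectors.} Let $v$ be a vector used in the contraction of block $b$. The groups on which it is set to zero contain at most a fraction $\eta$ of the coordinates. So $\<v,x(bh)\>/n$ and $\norm{v}^2/n$ are both within $\eta$ of a number $\bar Q\ge\ell_b-\eta$.

If $\norm{v}^2<3\eta n$, it follows that $\ell_b<5\eta$. Otherwise put $m(t)=\<v,x(t)\>/(\sqrt n\norm{v})$ and $m=m(bh)$. Then
\begin{align}
 \eta\le m\le1,\qquad m^2\ge\frac{2\<v,x(bh)\>-\norm{v}^2}n\ge\ell_b-4\eta,\qquad
 \sup_{t\in B_b}|m(t)-m|\le C\sqrt h . \label{eq:m}
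\end{align}

\emph{Step 2: the scalar observations.} We show that $z_{b,i}=\mu_{b,i}+\sqrt hN_{b,i}$, where the $N_{b,i}$ are i.i.d.\ standard normals, independent of $\bS$, the side channel and the $\mu_{b,i}$. We also show that, for some $a_b\in[0,C]$,
\begin{align}
 a_b^2\ge\Gamma(\ell_b)-C\eta,\qquad \norm{\mu_b-ha_bx(bh)}_g\le Ch^{3/2}, \label{eq:field}
\end{align}
where $\norm{\cdot}_g$ is the norm of $\<\cdot,\cdot\>_g$. For a skipped block take $a_b=0$, $\mu_b=0$ and auxiliary normals. The denoiser ignores this block, and \eqref{eq:field} holds because $\ell_b<5\eta$.

Condition on all randomness except the additive noise, within the window, in the entries that involve a coordinate of $G_g$. By Lemma~\ref{lem:indep}, this fixes the coefficients of the contraction. Different pairs $(b,i)$ use disjoint noise variables. This gives the claim about the $N_{b,i}$.

In model \eqref{eq:wig},
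\begin{align*}
 \mu_{b,i}=\int_{B_b}\big(\sqrt\lambda\,m(t)^{p-1}+o_n(1)\big)x_i(t)\,\d t .
\end{align*}
So \eqref{eq:field} holds with $a_b=\sqrt\lambda\,m^{p-1}$, by \eqref{eq:m} and the bound on the jumps.

In model \eqref{eq:wish}, $\mu_{b,i}=\sqrt{\lambda h/n}\sum_j\omega_ju_jx_i(t_j)$, and we take $a_b=\sqrt{\lambda/(hn)}\sum_j\omega_ju_j$. We may assume that $\sum u_j^2=(1+O(h))\alpha hn/R$ over the samples of each label in the block. The Cauchy--Schwarz inequality then gives $a_b\le C$ and the second part of \eqref{eq:field}.

For the first part, fix a label $g'$ that qualifies. By Lemma~\ref{lem:indep}, the variables $(u_j,Z_j)$ of label $g'$ in the block are independent of $(\bS,v)$. Thus $\<y_j,v\>/\norm{v}$ is $\sqrt\lambda\,m(t_j)u_j$ plus an independent standard normal. By Bernstein's inequality, we may assume that the cosine of the angle between this vector and $(u_j)$ is
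\begin{align*}
 \sqrt{\lambda m^2/(1+\lambda m^2)}+O(\sqrt h).
\end{align*}
This is positive for small $h$. If $R'$ labels qualify, then $a_b$ equals $(1+O(h))\sqrt{\alpha\lambda R'/R}$ times the average of these cosines. When $\ell_b\ge5\eta$, all labels outside $\bar A$ qualify, so $R'/R\ge1-\eta$ and \eqref{eq:m} gives $a_b^2\ge\Gamma(\ell_b)-C\eta$. When $\ell_b<5\eta$, that bound is trivial.

\emph{Step 3: calibration.} By Gaussian concentration, we may assume $|\norm{z_b}_g^2-h-\norm{\mu_b}_g^2|\le h^3$. With \eqref{eq:field}, this gives $|\ha_b-a_b|\le C\sqrt h$. Hence, for $h\le\eta^2$,
\begin{align}
 \ha_b^2\ge\Gamma(\ell_b)-C\eta,\qquad
 \norm{z_b-h\ha_bx(bh)-\sqrt hN_b}_g\le Ch^{3/2}. \label{eq:cal}
\end{align}

\emph{Step 4: denoising.} For a deterministic vector $a$ with entries in $[0,C]$, run the denoiser with amplitudes $a$, the correct seed, and the ideal observations $ha_bx_i(bh)+\sqrt hN_{b,i}$. Idealize the side channel in the same way. Call the outputs $\widetilde v_{b,i}(a)$.

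The pairs $(\widetilde v_{b,i}(a),x_i(bh))$ are bounded and i.i.d.\ over $i\in G_g$. By the tower property, $\widetilde v_{b,i}(a)x_i(bh)$ and $\widetilde v_{b,i}(a)^2$ have the same mean $Q_b(a)\in[0,\rho]$. The outputs are Lipschitz in $a$, with constant $C\sum_{b'}(1+|N_{b',i}|)$. Apply Hoeffding's inequality on a finite net. We may then assume that both empirical means are within $\eta/2$ of $Q_b(a)$ for all $a$ simultaneously, and in particular for $a=\ha$.

The derivative of the denoiser in an observation is an amplitude times a posterior covariance, so it is bounded by $C$. By \eqref{eq:cal}, passing to the actual observations changes the empirical means by at most $CKh^{3/2}=2CL\sqrt h$. This is below $\eta/4$ for small $h$. Errors in the seed contribute at most $\eta/4$ if $c$ is small.

Finally, Lemma~\ref{lem:scalar}(a),(b) and \eqref{eq:cal} give $Q_b(\ha)\ge F[\gamma](bh)-C\sqrt{Lh}\ge F[\gamma](bh)-\eta$.
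\end{proof}

We now iterate the lemma. To absorb the loss in each round, we compare with a slightly weaker model. Fix $\theta\in(0,1)$, and let $q_t^\theta$ solve \eqref{eq:fp} with horizon $t$, the given $r$, and $\theta\Gamma$ in place of $\Gamma$. Put $\kappa^\theta(t)=q^\theta_t(t)$.

By Proposition~\ref{prop:se}(i), $q_T^\theta\to q_{T,r}$ uniformly as $\theta\to1$. For $r=0$, formula \eqref{eq:steady} also gives $\kappa^\theta(\infty)\to\kappa(\infty)$. The functions $\kappa^\theta$ are monotone and $\kappa$ is continuous, so $\kappa^\theta\to\kappa$ uniformly on $[0,\infty]$. It therefore suffices to prove the proposition with $q^\theta$ and $\kappa^\theta$ in place of $q$ and $\kappa$.

\emph{The target profile.} For a lag $s\ge0$, let $w(s)=\lim_{t\to\infty}q_t^\theta(t-s)$. By Proposition~\ref{prop:se}(i) and Theorem~\ref{thm:unique}, this is a decreasing limit, and $w$ is Lipschitz and nondecreasing with $w(0)=\kappa^\theta(\infty)$. In the equation for $q^\theta_t$, reveal $S(t-l)$ and let $t\to\infty$. This gives
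\begin{align}
 w(s)\le F_{-l}\big[(\theta\Gamma(w(-\,\cdot))+r)\one_{[-l,0]}\big](-s),\qquad0\le s\le l. \label{eq:sub}
\end{align}
Define $w_t(s)=q_t^\theta(t-s)$ for $t<L$, and $w_t=w$ for $t\ge L$. Then $w_t(s)$ is nonincreasing in $t$ and Lipschitz in $s$.

\emph{Choice of parameters.} Suppose first that $r=0$ and $\kappa^\theta(\infty)>0$. Choose $\nu\in(0,\delta/2)$, smaller than $\kappa^\theta(\infty)$, such that
\begin{align}
 \Gamma(z-\nu)-\nu\ge\theta\Gamma(z)\qquad\text{for }\kappa^\theta(\infty)\le z\le\rho. \label{eq:slack}
\end{align}
Next choose $L>T+1$ so large that $\kappa^\theta(L)\le\kappa^\theta(\infty)+\delta/2$ and $w(L-1)\ge w(\infty)-\nu/2$. We also require the bound in Lemma~\ref{lem:scalar}(e), for SNR at most $\Gamma(\rho)$, to be below $\nu/4$ at distance $L$. Then choose $\eta$ small, then $h$ small, and then $R\ge4K/\eta$.

\emph{Induction.} Assume that the implication of Lemma~\ref{lem:round} has not failed so far. We claim that round $k$, at time $t=kh$, has level
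\begin{align}
 w_t(t-bh)-\nu/2\quad\text{at }b>k-K/2,\qquad w(\infty)-\nu\quad\text{at }b\le k-K/2. \label{eq:ind}
\end{align}
The second case occurs only for $t\ge L$, so in both cases the level is at least $w_t(t-bh)-\nu$. For $k=0$ the claim holds with probability $1-e^{-cn}$, by Hoeffding's inequality.

Suppose it holds for $k-1$. By \eqref{eq:slack}, and since $C\eta\le\nu$, the SNR in Lemma~\ref{lem:round} satisfies
\begin{align*}
 \gamma(s)\ge\theta\Gamma\big(w_{t-h}(t-h-bh)\big)+r\ge\theta\Gamma\big(w_t(t-s)\big)+r-Ch,\qquad s\in B_b .
\end{align*}
Let $\gamma_*(s)=\theta\Gamma(w_t(t-s))+r$ on the window, and zero elsewhere. By Lemma~\ref{lem:scalar}(a),(c), round $k$ has level $F[\gamma_*](bh)-\eta-CLh$ at each $b>k-K/2$. There are three cases.
\begin{itemize}
\item If $t<L$, then $F[\gamma_*](bh)=w_t(t-bh)$, by \eqref{eq:fp}.
\item If $L\le t\le2L$, the window still begins at the seed. Then $F[\gamma_*](bh)\ge w(t-bh)$, by \eqref{eq:sub} with $l=t$.
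\item If $t>2L$, use \eqref{eq:sub} with $l=2L$. The time $bh$ is at distance at least $L$ from the start of the window. So removing the revealed state costs at most $\nu/4$.
\end{itemize}
For $\eta+CLh\le\nu/4$, this proves the first half of \eqref{eq:ind}. A copied estimate was last computed at lag $L-h$. Its level is therefore at least $w(L-h)-\nu/2\ge w(\infty)-\nu$, which is the second half.

\emph{Conclusion.} After decreasing $c$, a union bound covers all rounds up to time $e^{cn}$. It also covers the events that few chains jump in each block and that $\norm{x(bh)}^2/n$ is close to $\rho$. Taking $b=k$ in \eqref{eq:ind} proves part (ii). Round $\lfloor T/h\rfloor$, together with continuity in the horizon, proves part (i).

It remains to treat the cases $r>0$ and $\kappa^\theta(\infty)=0$. Now choose $L>T+1$ first, with $\kappa^\theta(L)\le\delta$ if $r=0$. Then choose $\nu$ as in \eqref{eq:slack}, with $\kappa^\theta(L)>0$ in place of $\kappa^\theta(\infty)$. The induction above applies for $t<L$, which proves (i), and (ii) for these times. For $t\ge L$, part (ii) requires only level zero, and Lemma~\ref{lem:round} preserves level zero. \qed

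\subsection{Proof of Proposition~\ref{prop:cold}}
Here $\rho=\eps$. Estimate $X(t)$ by thresholding $\zeta(t)-\zeta(t-d)$ at $\sqrt\gamma\,d/2$. This errs only if the chain jumps in $[t-d,t]$ or the noise crosses the threshold. Hence $\Smmse(\gamma)\le2\eps d+e^{-\gamma d/8}$. For $\gamma=\lambda\eps$ and $d=16/D$, this is at most $32\eps/D+\eps^2$. Taking $q=\eps$ in Theorem~\ref{thm:intro} proves the first claim.

For the second claim, $q\le2\eps^2$ implies $\lambda q\le1/4$. So it suffices to show that $\gamma\le1/4$ implies $F^\circ[\gamma](s)\le2\eps^2$. Let $P_0$ and $P_1$ be the laws of $\zeta$ given $X(s)=0$ and $X(s)=1$. By Bayes' rule,
\begin{align*}
 F^\circ[\gamma](s)=\eps\int\mathbb P\{X(s)=1\,|\,\zeta\}\,\d P_1\le\frac{\eps^2}{1-\eps}\int\frac{\d P_1}{\d P_0}\,\d P_1 .
\end{align*}
The last integral is jointly convex in $(P_0,P_1)$. We may therefore bound it by conditioning on the Poisson points and on the values of $X$ outside the interval between points that contains $s$. Under this conditioning the two laws differ by a Gaussian shift. The integral is then at most $e^{l/4}$, where $l$ is the length of that interval. Since $l$ is a sum of two independent standard exponentials, $\E\{e^{l/4}\}=16/9$. Thus $F^\circ[\gamma](s)\le\frac98\cdot\frac{16}9\,\eps^2=2\eps^2$. \qed

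\end{document}
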